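# State-space realization of Dynamic Generalized Factor Analysis models: a Kronecker theorem for infinite cross sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which stationary processes with infinitely many components are driven by a finite-dimensional hidden state. Assuming only that spectral densities exist, we prove that a process is the output of a finite-dimensional state-space model, plus an uncorrelated noise with bounded past–future covariance, if and only if finitely many singular values of its Hankel covariance matrix diverge. For the generalized dynamic factor model of Forni and Lippi, the same condition is necessary and sufficient for the common component to have a finite-dimensional realization. If $\nu$ singular values diverge and there are $r$ static factors, the order of the common component lies between $\nu$ and $2\nu-r$, and both bounds are sharp.

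**Keywords:** Generalized Factor Analysis, stochastic realization, Hankel singular values, subspace identification, weak factors.

## 1 Introduction

Generalized Factor Analysis (GFA) rests on two representation theorems. Chamberlain and Rothschild (1983) showed that an infinite family of random variables has $r$ static factors exactly when $r$ eigenvalues of its covariance matrix diverge. Forni and Lippi (2001) proved the analogous statement for $q$ dynamic factors and the eigenvalues of the spectral density. In both cases a hypothesis about hidden variables turns out to be a property of the observed covariances.

The model used in systems and control is a third one, in which the hidden factor is the state of a finite-dimensional linear system. It underlies the structure theory of Anderson and Deistler (2008) and Deistler et al. (2010), surveyed by Lippi et al. (2022). It also underlies the estimators of Kapetanios and Marcellino (2009) and Doz et al. (2011). In this literature, finite dimensionality is assumed for the latent part. To our knowledge, no theorem says which observed processes have such a model.

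For a finite vector process the answer is classical: the Hankel matrix of the covariances must have finite rank (Ho and Kalman, 1966; Akaike, 1975; Lindquist and Picci, 2015). This test does not carry over to Dynamic GFA (DGFA), because serially correlated idiosyncratic noise generally makes the rank infinite.

Our starting point is the paper of Picci, Falconi, Ferrante and Zorzi (2022). For state-space models with white noise and strongly linearly independent loadings, they show that the pure Kalman filter recovers the state as the cross section grows, whereas the one-step predictor does not. They warn that predictor-based subspace methods may miss the factor structure, and suggest working with the pure filter instead. We follow this suggestion by studying the Hankel matrix in which the present belongs to both the past and the future.

### 1.1 Contributions of the paper

Let $\nu$ be the number of divergent singular values of this matrix, and $r$ the number of static factors. Our standing assumption is that spectral densities exist. There are two main results.

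1. **Existence.** A finite-dimensional state-space model, whose noise has bounded past–future covariance, exists if and only if $\nu<\infty$. For a Forni–Lippi model, this is exactly the condition for the common component to have finite order (Theorem 1 and Corollary 1).
2. **Order.** If $\nu<\infty$, the order $n$ of the common component satisfies $\nu\le n\le2\nu-r$. Every such triple with $1\le r\le\nu$ occurs. When the static factors are strong, the singular values for $N$ series are of order $N$, of order $\sqrt N$, or bounded. The three groups are described by Kalman's canonical decomposition of the state (Theorem 2 and Example 2).

The second result bears on *weak* factors, whose loadings are square summable. Principal components do not estimate them consistently (Onatski, 2012), although they belong to the dynamic common component (Gersing et al., 2023). The singular values of order $\sqrt N$ reveal states of this kind.

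We derive three further results.

- Models with strongly linearly independent loadings are exactly those with $\nu=r$ (Corollary 2).
- A standard subspace algorithm recovers $\nu$ and $\nu$ of the poles. With $T$ observations and $\sqrt T$-consistent covariance estimates, this holds when the static factors are strong, $N\to\infty$ and $N/T\to0$ (Theorem 3).
- For finite $N$, a single Hankel singular value bounds the total common variance missed by static principal components. Under a summability condition, it also bounds the error of a low-order state-space model (Theorem 4).

*Notations.* Random variables have zero mean and finite variance, and limits are in mean square. For a process $u$, the closed spans of the components of $u(t)$ over all $t$, over $t\le0$ and over $t\ge0$ are $H(u)$, $H^-(u)$ and $H^+(u)$. The orthogonal projection onto $U$ is $P_U$, and $\operatorname{rk}(U,V)=\operatorname{rank}(P_UP_V)$.

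We write $\Gamma_{uv}(k)=\mathbb E\,u(k)v(0)^\top$, and $\Phi_{uv}$ for the corresponding spectral density. Frequency integrals are normalized to total mass one. A subscript $N$ selects the first $N$ series.

For a possibly infinite matrix $M$, let $s_j(M)$ be the supremum of the $j$-th singular value over its finite submatrices. The rank is defined likewise. We call $M$ *bounded* if $\|M\|:=s_1(M)<\infty$, and we put
$$\operatorname{div}M=\#\{j:\ s_j(M)=\infty\}.$$
By Weyl's inequality, adding a bounded matrix does not change $\operatorname{div}M$.

## 2 Review of Generalized Factor Analysis models

Throughout the paper we make the following assumption.

**(A)** The real process $y=\{y_i(t):i\in\mathbb N,\ t\in\mathbb Z\}$ is wide-sense stationary, and every $y_N$ has a spectral density.

Write $\Gamma=\Gamma_{yy}$ and $r=\operatorname{div}\Gamma(0)$. Under (A), all stationary processes generated by elements of $H(y)$ have joint spectral densities. Their covariances therefore tend to zero with the lag.

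**Definition 1.** An *aggregate* is a limit of sums $a_p\cdot y=\sum_{i,t}a_p(i,t)y_i(t)$, where the arrays $a_p$ are finitely supported and their Euclidean norms tend to zero. It is *static* if the arrays are supported on $t=0$.

The aggregates form a closed shift-invariant space $\mathcal G$, and the static ones form a closed subspace $\mathcal S$. As in Hallin and Lippi (2013), the *common component* is
$$\chi(t)=P_{\mathcal G}\,y(t).$$

The next two propositions are known. Appendix A proves them in the form needed here.

**Proposition 1** (Chamberlain and Rothschild). *Suppose that $\Gamma(0)$ is the sum of a matrix of finite rank and a bounded matrix. Then $\dim\mathcal S=r$. If $f(0)$ is an orthonormal basis of $\mathcal S$ and $D=\Gamma_{yf}(0)$, then*
$$y(t)=Df(t)+e(t),\qquad \|\Gamma_{ee}(0)\|<\infty,$$
*and, if $r\ge1$, $d_N:=s_r(D_N)\to\infty$.*

The components of $f$ are the *static factors*. They are called *strong* if both $d_N^2$ and $\bar d_N^{\,2}:=\|D_N\|^2$ are of exact order $N$.

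**Definition 2** (Forni and Lippi). The process $y$ is a *$q$-dynamic factor sequence* if $y=\chi^\circ+\xi$, where:

- the two terms are stationary and uncorrelated at all leads and lags;
- the spectral density of $\xi_N$ is at most $\alpha I$, with $\alpha$ independent of $N$;
- the spectral density of $\chi^\circ_N$ has rank at most $q$, and its $q$-th eigenvalue diverges almost everywhere.

**Proposition 2** (Forni and Lippi). *For such a sequence, $\chi^\circ=\chi$.*

## 3 Dynamic state-space DGFA models

For two processes define the block Hankel matrix
$$\mathcal H_{uv}=[\Gamma_{uv}(j+k)]_{j,k\ge0}.$$
Its rank is $\operatorname{rk}(H^+(u),H^-(v))$. Let $\mathcal H_{N,m}=[\Gamma_N(j+k)]_{0\le j,k<m}$. The central quantity of this paper is
$$\nu=\operatorname{div}\mathcal H_{yy},$$
the number of singular values of $\mathcal H_{N,m}$ that diverge as $N,m\to\infty$. Since $\Gamma(0)$ is a submatrix of $\mathcal H_{yy}$, we have $r\le\nu$.

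**Definition 3.** A *realization* of $y$ is a representation
$$x(t+1)=Ax(t)+v(t),\qquad y(t)=Cx(t)+w(t)\tag{1}$$
with the following properties:

- $A$ is a finite asymptotically stable matrix, $v$ is white, and the stationary solution $x$ has nonsingular covariance;
- $w$ is uncorrelated with $x$ at all leads and lags, and $\mathcal H_{ww}$ is bounded.

The realization is *pervasive* if the components of $x(t)$ are aggregates.

No condition is placed on $C$. If the spectral densities of the $w_N$ are at most $\alpha I$, the Cauchy–Schwarz inequality gives $\|\mathcal H_{ww}\|\le\alpha$. Thus the idiosyncratic noises of Forni and Lippi, and those of Picci et al., are admissible.

We need two classical facts for infinite blocks. Their proofs are recalled in Appendix B.

**Lemma 1** (Kronecker). *Suppose that $[L(j+k)]_{j,k\ge0}$ has finite rank and that each entry of $L(j)$ tends to zero. Then there is a monic polynomial $\sum_ip_iz^i$, with all zeros in $|z|<1$, such that $\sum_ip_iL(j+i)=0$ for all $j\ge0$. It is real if $L$ is real.*

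**Lemma 2** (Akaike). *Suppose that $u$ has spectral densities and $\operatorname{rank}\mathcal H_{uu}=n<\infty$. Then $u=Cx$, where $x$ is an $n$-dimensional state as in (1), with components in $H(u)$ and $\Gamma_{xx}(k)=A^k$ for $k\ge0$.*

We also use the block form of the theorem of Adamjan, Arov and Krein (1971); see Peller (2003, Chapter 4). It states that a bounded block Hankel operator $\mathcal H$ with finite blocks lies at distance $s_{k+1}(\mathcal H)$ from some block Hankel operator of rank at most $k$.

**Lemma 3.** *Let $u$ be stationary, of finite or infinite dimension, with $s_{k+1}(\mathcal H_{uu})\le M<\infty$. Then*
$$\mathcal H_{uu}=\mathcal L+\mathcal B,\qquad\operatorname{rank}\mathcal L\le k,\qquad\|\mathcal B\|\le M,\tag{2}$$
*where $\mathcal L$ and $\mathcal B$ are block Hankel, with possibly complex blocks $L(j)$ and $B(j)$.*

**Proof.** Keep $N$ components and multiply the block of lag $j$ by $\rho^j$, where $0<\rho<1$. This multiplies the Hankel matrix on both sides by a diagonal contraction. The result is Hilbert–Schmidt, and its $(k+1)$-th singular value is at most $M$. By the theorem just quoted, it has a decomposition (2).

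Let $\rho\to1$ and let $N$ exhaust the components. The entries of the bounded parts have modulus at most $M$, so they all converge along a subsequence. Entrywise limits preserve the Hankel structure, the norm bound and the vanishing of minors. ∎

## 4 The dynamic case: existence of a realization

The decomposition (2) is not yet a model, because neither term need be a covariance. The next theorem turns it into an orthogonal decomposition of the process.

**Theorem 1.** *Under (A), the process $y$ has a realization if and only if $\nu<\infty$. In that case:*

1. *$\mathcal G=H(f)$, where $f$ is the vector of static factors;*
2. *$n:=\operatorname{rank}\mathcal H_{\chi\chi}$ is finite, and there is a pervasive realization of dimension $n$;*
3. *every pervasive realization satisfies $Cx=\chi$ and has dimension at least $n$.*

**Proof.** If (1) is a realization, then
$$\Gamma(j+k)=CA^j\cdot A^k\Gamma_{xx}(0)C^\top+\Gamma_{ww}(j+k).$$
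Hence $\nu\le\dim x$.

Conversely, suppose $\nu<\infty$ and write $\mathcal H_{yy}=\mathcal L+\mathcal B$ as in Lemma 3. The block of lag zero shows that Proposition 1 applies. Define
$$\tilde\chi(t)=P_{H(f)}y(t),\qquad w=y-\tilde\chi .$$

*Step 1: $\mathcal H_{yf}$ and $\mathcal H_{fy}$ have finite rank.* Each component of $f(-k)$ is an aggregate of $y(-k)$. Hence each column of $\mathcal H_{yf}$ is the entrywise limit of vectors $\mathcal H_{yy}a_p$, with $a_p$ finitely supported and $\|a_p\|\to0$.

Since $\mathcal Ba_p\to0$, the column is also the limit of $\mathcal La_p$. The column space of $\mathcal L$ is finite-dimensional, so it is closed under entrywise limits. It therefore contains every column of $\mathcal H_{yf}$. The same argument for rows applies to $\mathcal H_{fy}$.

*Step 2: $\tilde\chi$ has a finite-dimensional state.* By Lemma 1, $\Gamma_{yf}(k)$ satisfies one stable scalar recurrence for $k\ge0$ and another for $k\le0$. All rows of $\Phi_{yf}$ therefore lie in a single finite-dimensional real space of rational functions of $e^{i\theta}$. The recurrences pass to limits of linear combinations of rows, so $\Phi_{ff}$ is rational too.

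A real linear relation among rows of $\Phi_{yf}$ implies the same relation among the variables $\tilde\chi_i(0)$. Hence these variables are spanned by a finite subvector $g(0)$. The spectral density of $g$ is a finite submatrix of
$$\Phi_{yf}\,\Phi_{ff}^{\dagger}\,\Phi_{fy},$$
where $\dagger$ denotes the pseudoinverse.

Outside a finite set of frequencies, $\Phi_{ff}$ has constant rank and its pseudoinverse is rational. Thus $\Phi_{gg}$ is rational. Being integrable, it has no poles on the unit circle, and so $\mathcal H_{gg}$ has finite rank.

Since $H^\pm(\tilde\chi)=H^\pm(g)$, Lemma 2 gives $\tilde\chi=Cx$. The components of $x$ lie in $H(f)$, so $w$ is uncorrelated with $x$.

*Step 3: $\mathcal H_{ww}$ is bounded.* By orthogonality,
$$\mathcal H_{ww}=\mathcal L_w+\mathcal B,\qquad\mathcal L_w:=\mathcal L-\mathcal H_{\tilde\chi\tilde\chi}.$$
The matrix $\mathcal L_w$ is Hankel of finite rank, with blocks $L_w(j)=\Gamma_{ww}(j)-B(j)$.

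We have $w=(I-P_{H(f)})e$, so $\Gamma_{ww}(0)\le\Gamma_{ee}(0)$. By Cauchy–Schwarz every $\Gamma_{ww}(j)$ is bounded, and hence so is every $L_w(j)$.

The entries of $\Gamma_{ww}(j)$ tend to zero by (A). Those of $B(j)$ tend to zero because the columns of $\mathcal B$ are square summable. Lemma 1 therefore applies to $\mathcal L_w$. If its recurrence has degree $k$, then
$$L_w(j)=\sum_{i<k}c_i(j)L_w(i),$$
with scalars $c_i(j)$ that decay geometrically in $j$. Summing over antidiagonals gives $\|\mathcal L_w\|\le\sum_j\|L_w(j)\|<\infty$.

We have constructed a realization. It is pervasive because $H(f)\subset\mathcal G$.

*Step 4: uniqueness.* Consider any realization, and fix $i$ and $t$. The array $\{\mathbb E\,y_l(s)w_i(t)\}_{l,s}$ consists of a row and a column of $\mathcal H_{ww}$, so it is square summable. It follows that $w_i(t)$ is orthogonal to every aggregate.

Consequently $Cx=P_{\mathcal G}y=\chi$ in every pervasive realization, which forces $\dim x\ge\operatorname{rank}\mathcal H_{\chi\chi}$. In particular $\tilde\chi=\chi$. Finally, $\mathcal G=P_{\mathcal G}H(y)=H(\chi)\subset H(f)$. ∎

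**Corollary 1.** *The common component of a $q$-dynamic factor sequence is the output of a stable finite-dimensional system driven by white noise if and only if $\nu<\infty$.*

**Proof.** If it is such an output, then $\nu<\infty$ because $\|\mathcal H_{\xi\xi}\|\le\alpha$. The converse follows from Theorem 1 and Proposition 2. ∎

**Remark 1.** Under (A) alone, the noise condition in Theorem 1 cannot be strengthened to boundedness of the spectral density. Take uncorrelated series, each with covariances $1/(1+|k|)$. Then $\mathcal H_{yy}$ is a direct sum of Hilbert matrices, so $\nu=0$. Yet each series has an unbounded spectral density.

**Remark 2.** Gersing (2024) bases an estimator on representing the common component by distributed lags of the static factors. Part 1 of the theorem derives a representation of this kind from the observed covariances. In general it requires leads as well as lags.

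## 5 The dynamic case: the order of the realization

Assume from now on that $1\le\nu<\infty$. Then $r\ge1$, since otherwise Theorem 1 would give $y=w$. Define
$$n_f=\operatorname{rank}\mathcal H_{ff},\qquad n_+=\operatorname{rank}\mathcal H_{yf},\qquad n_-=\operatorname{rank}\mathcal H_{fy},$$
and let $\ell=\dim\big(H^-(f)\cap H^+(f)\big)$. Thus $n_f$ is the order of the static factors, and $r\le\ell\le n_f\le\min(n_+,n_-)$.

**Theorem 2.** *Under (A), suppose that $1\le\nu<\infty$.*

1. *$\nu=n_++n_--n_f$.*
2. *$0\le n-\nu\le n_f-\ell$. In particular, $\nu\le n\le2\nu-r$.*
3. *There are $\kappa>0$ and $N_0$ such that, for $N\ge N_0$ and $m\ge n$,*
$$\begin{aligned}\kappa d_N^2&\le s_j(\mathcal H_{N,m})\le\kappa^{-1}\bar d_N^{\,2}&&\text{for }j\le n_f,\\ \kappa d_N&\le s_j(\mathcal H_{N,m})\le\kappa^{-1}\bar d_N&&\text{for }n_f<j\le\nu,\\ 0&\le s_j(\mathcal H_{N,m})\le\kappa^{-1}&&\text{for }j>\nu.\end{aligned}$$

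*For strong static factors, the first two groups are therefore of exact order $N$ and $\sqrt N$.*

The expression in part 1 is familiar as the minimal rank of a $2\times2$ block matrix with one free block (Kaashoek and Woerdeman, 1988).

**Proof.** Take the realization $\chi=Cx$ of Lemma 2, so that $\Gamma_{\chi\chi}(k)=CA^kC^\top$. Its Hankel matrix has rank $n$. Hence $(A,C)$ is observable and $(A,C^\top)$ is reachable.

Projecting the averages that define $f(0)$ onto $\mathcal G$ shows that $f(0)$ lies in the span of $\chi(0)$. We can therefore write
$$f=C_fx,\qquad \eta:=\chi-Df=C_\eta x,\qquad C=DC_f+C_\eta.\tag{3}$$
Since $\eta=P_{\mathcal G}e$, we have $C_\eta C_\eta^\top\le\Gamma_{ee}(0)$, so $C_\eta$ is bounded.

Introduce the $A$-invariant subspaces
$$\mathcal R=\sum_{k\ge0}\operatorname{Im}A^kC_f^\top,\qquad\mathcal K=\bigcap_{k\ge0}\ker C_fA^k .$$
We have $\Gamma_{yf}(k)=CA^kC_f^\top$, with similar formulas for $\Gamma_{fy}$ and $\Gamma_{ff}$. These give
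$$n_+=\dim\mathcal R,\qquad n_-=n-\dim\mathcal K,\qquad n_f=\dim\mathcal R-\dim(\mathcal R\cap\mathcal K).$$

Following Kalman (1963), split $\mathbb R^n=X_1\oplus X_2\oplus X_3\oplus X_4$ so that
$$X_1=\mathcal R\cap\mathcal K,\qquad X_1\oplus X_2=\mathcal R,\qquad X_1\oplus X_3=\mathcal K.$$
Put $\nu_0=n_++n_--n_f$. The four spaces have dimensions $n_+-n_f$, $n_f$, $n-\nu_0$ and $n_--n_f$.

*Step 1: deleting $X_3$ is a bounded perturbation.* Let $J$ project onto $X_\circ=X_1\oplus X_2\oplus X_4$ along $X_3$. Let $A_\circ$ and $C_\circ$ be the restrictions of $JA$ and $C$ to $X_\circ$. The map $A_\circ$ agrees with $A$ on $\mathcal R$, and also on the quotient $X_\circ/\mathcal R\simeq\mathbb R^n/(\mathcal R+\mathcal K)$. It is therefore stable.

Set $\Delta_k=A^k-(JA)^kJ$. Since $J$ is the identity on the invariant space $\mathcal R$, we have $\Delta_kC_f^\top=0$. Since $J$ is the identity modulo the invariant space $\mathcal K$, we have $C_f\Delta_k=0$. By (3),
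$$\Gamma(k)=C_\circ A_\circ^kJC^\top+\big[C_\eta\Delta_kC_\eta^\top+\Gamma_{ww}(k)\big].\tag{4}$$
The matrices $\Delta_k$ decay geometrically, so the bracket has a bounded Hankel matrix. Hence $s_{\nu_0+1}(\mathcal H_{yy})<\infty$.

Equation (3) also gives $\|\mathcal H_{N,m}\|=O(\bar d_N^{\,2})$, uniformly in $m$. Subtracting $[D_N\Gamma_{ff}(j+k)D_N^\top]$, which has rank at most $n_f$, leaves a matrix of norm $O(\bar d_N)$. This proves the upper bounds in part 3, with $\nu_0$ in place of $\nu$.

*Step 2: the other three spaces produce divergent singular values.* By monotonicity it suffices to take $m=n$. Let $\Omega$ stack the blocks $C_NA^j$, and let $\bar\Omega$ stack the blocks $C_N(A^\top)^j$, for $0\le j<n$. Then
$$\|\mathcal H_{N,n}-\Omega\bar\Omega^\top\|\le\|\mathcal H_{ww}\|.$$

For large $N$, observability gives $\|\Omega z\|\ge\kappa_1\|z\|$. By (3) we also have
$$\|\Omega z\|\ge\kappa_2d_N\|P_{\mathcal K^\perp}z\|-\kappa_3\|z\|.$$
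Here the constants are positive and independent of $N$. The same inequalities hold for $\bar\Omega$, with $\mathcal R$ in place of $\mathcal K^\perp$. Define
$$G=d_NP_{\mathcal K^\perp}+P_{\mathcal K},\qquad\bar G=d_NP_{\mathcal R}+P_{\mathcal R^\perp}.$$
Combining the inequalities gives $\|Gz\|\le\kappa_4\|\Omega z\|$ and $\|\bar Gz\|\le\kappa_4\|\bar\Omega z\|$. Thus $G=W\Omega$ and $\bar G=\bar W\bar\Omega$ with $\|W\|,\|\bar W\|\le\kappa_4$, and
$$s_j(\Omega\bar\Omega^\top)\ge\kappa_4^{-2}s_j(G\bar G).$$

Now $G\bar G=d_N^2P_{\mathcal K^\perp}P_{\mathcal R}+O(d_N)$, and the leading matrix has rank $n_f$. This gives $n_f$ singular values of order $d_N^2$.

Moreover, $\mathcal R\cap\mathcal K$ and $(\mathcal R+\mathcal K)^\perp$ are orthogonal common eigenspaces of the symmetric matrices $G$ and $\bar G$. On both, $G\bar G=d_NI$. They give $\nu_0-n_f$ further singular values equal to $d_N$. Hence $\nu=\nu_0$, and parts 1 and 3 follow.

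*Step 3: the dimension of $X_3$.* We now know that
$$n-\nu=\dim X_3=\operatorname{rk}(\mathcal R^\perp,\mathcal K).$$
For a random variable $u$, put $\hat u=\mathbb E[x(0)u]\in\mathbb R^n$. Checking on generators shows that
$$\mathbb E[uv]=\hat u^\top\hat v\qquad\text{for }u\in H^+(\chi),\ v\in H^-(\chi).$$

The map $u\mapsto\hat u$ sends each of $H^\pm(\chi)$ onto $\mathbb R^n$. It sends $H^-(f)$ onto $\mathcal R$, and $H^+(f)$ onto $\mathcal K^\perp$. It therefore sends $H^+(\chi)\cap H^-(f)^\perp$ onto $\mathcal R^\perp$, and $H^-(\chi)\cap H^+(f)^\perp$ onto $\mathcal K$.

Let $P_\pm$ denote the projections onto $H^\pm(f)$ within $\mathcal G$. It follows that
$$n-\nu\le\operatorname{rank}\,(I-P_-)(I-P_+).$$
By Theorem 1, the spaces $H^-(f)$ and $H^+(f)$ together span $\mathcal G$. Hence $P_+$ is injective on the range of $I-P_-$. The last rank thus equals that of
$$P_+(I-P_-)(I-P_+)=-P_+P_-(I-P_+).$$

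The range of this operator lies in the $n_f$-dimensional range of $P_+P_-$. It is also orthogonal to $H^-(f)\cap H^+(f)$, which is an $\ell$-dimensional subspace of the latter range. Hence $n-\nu\le n_f-\ell$. Finally, $n_f\le\nu$ and $\ell\ge r$. ∎

We can now describe the models of Picci et al. (2022) in terms of observed covariances. The columns of $C$ are called *strongly linearly independent* if $\lambda_{\min}(C_N^\top C_N)\to\infty$. Let $\mathcal H'_{uv}=[\Gamma_{uv}(j+k+1)]_{j,k\ge0}$ be the Hankel matrix associated with the one-step predictor.

**Corollary 2.** *Under the assumptions of Theorem 2, $y$ has a realization with strongly linearly independent loadings if and only if $\nu=r$. The noise of this realization is white if and only if every $s_j(\mathcal H'_{yy})$ is zero or infinite.*

**Proof.** Such a realization gives $r=\dim x\ge\nu\ge r$. It is pervasive, because $(C_N^\top C_N)^{-1}C_N^\top y_N\to x$, so its noise is $y-\chi$. Conversely, if $\nu=r$ then $n=r$, and we may take $x=f$ and $C=D$.

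In this case $H^\pm(y)=H^\pm(f)\oplus H^\pm(w)$, whence
$$\operatorname{rank}\mathcal H'_{yy}=\operatorname{rank}\mathcal H'_{ff}+\operatorname{rank}\mathcal H'_{ww}.$$
Since $d_N\to\infty$, we also have $\operatorname{div}\mathcal H'_{yy}=\operatorname{rank}\mathcal H'_{ff}$. Rank and divergence count therefore agree exactly when $\mathcal H'_{ww}=0$. ∎

The pure filter estimates $\chi_i(0)$ by projecting it onto $H^-(y_N)$. It is consistent as $N\to\infty$ precisely when $\chi_i(0)\in H^-(y)$.

**Corollary 3.** *Under the assumptions of Theorem 2, $n=\nu$ in each of the following cases:*

1. *the static factors form a first-order autoregression;*
2. *the spectral densities of the $w_N$ are at least $\gamma I$ for a fixed $\gamma>0$, and the pure filter is consistent for every $\chi_i$.*

**Proof.** In the first case $n_f=r=\ell$.

In the second case write $\chi_i(0)=\lim a_p\cdot y$, with $a_p$ finitely supported on $t\le0$. Since $w\perp\mathcal G$, we have $a_p\cdot w\to0$, and hence $\|a_p\|\to0$. The process $\eta=C_\eta x$ has a bounded spectral density, so $a_p\cdot\eta\to0$ too.

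Thus $\chi_i(0)=\lim a_p\cdot Df\in H^-(f)$. It follows that $H^-(\chi)=H^-(f)$, so $\mathcal R=\mathbb R^n$ and $X_3=\{0\}$. ∎

## 6 Subspace identification

Fix $m\ge n$; by Theorem 2, any $m\ge2\nu$ will do. Suppose that we have matrices $\hat\Gamma_N(k)$ with
$$\max_{0\le k<2m}\|\hat\Gamma_N(k)-\Gamma_N(k)\|\le\delta.$$
Form $\hat{\mathcal H}=[\hat\Gamma_N(j+k)]$ and $\hat{\mathcal H}'=[\hat\Gamma_N(j+k+1)]$, for $0\le j,k<m$.

Let $U\Sigma V^\top$ be the singular value decomposition of $\hat{\mathcal H}$ truncated to rank $\nu$. As in the algorithms of Ho and Kalman (1966) and Kung (1978), set
$$\hat A=U^\top\hat{\mathcal H}'V\Sigma^{-1},$$
and let $\hat C$ be the first block row of $U$.

**Theorem 3.** *Under the assumptions of Theorem 2, there are positive constants $K$ and $\varepsilon_0$, depending only on the process and on $m$, with the following property. If $\varepsilon:=(1+\delta)/d_N\le\varepsilon_0$, then*
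$$s_\nu(\hat{\mathcal H})\ge d_N/K,\qquad s_{\nu+1}(\hat{\mathcal H})\le K(1+\delta),$$
*and there is an invertible $Z$ such that*
$$\|\hat A-Z^{-1}A_\circ Z\|+\|\hat C-C_{\circ,N}Z\|\le K\varepsilon.$$
*The coefficients of the characteristic polynomials of $\hat A$ and $A_\circ$ differ by at most $K\varepsilon$. If $n=\nu$, then $(A_\circ,C_\circ)=(A,C)$.*

**Proof.** Let $\Omega_\circ$ stack the blocks $C_{\circ,N}A_\circ^j$, for $0\le j<m$. By (4), there is a matrix $\Xi$ with $\nu$ rows such that
$$\hat{\mathcal H}=\Omega_\circ\Xi+O(1+\delta),\qquad\hat{\mathcal H}'=\Omega_\circ A_\circ\Xi+O(1+\delta).$$
The singular value bounds follow from this and Theorem 2.

Put $Z=\Xi V\Sigma^{-1}$. Then $U=\hat{\mathcal H}V\Sigma^{-1}=\Omega_\circ Z+O(\varepsilon)$, which gives the bound for $\hat C$. It also gives $U^\top\Omega_\circ Z=I+O(\varepsilon)$, so $Z$ is invertible. Writing $A_Z=Z^{-1}A_\circ Z$, we obtain
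$$\hat A=(U^\top\Omega_\circ Z)A_Z+O(\varepsilon).$$

It remains to bound $A_Z$. By the Cayley–Hamilton theorem, $\Omega_\circ A_\circ=(S\otimes I_N)\Omega_\circ$ for a fixed $m\times m$ companion matrix $S$. Hence
$$(U^\top\Omega_\circ Z)A_Z=U^\top(S\otimes I_N)\Omega_\circ Z=O(1).$$
Thus $A_Z=O(1)$ and $\hat A=A_Z+O(\varepsilon)$. The characteristic polynomial is a Lipschitz function on bounded sets of matrices, which completes the proof. ∎

**Remark 3.** Suppose that the static factors are strong. Suppose also that each covariance entry is estimated from $T$ observations with mean square error $O(1/T)$, uniformly over the entries. Then $\delta=O_P(N/\sqrt T)$, so
$$\varepsilon=O_P(\epsilon_{N,T}),\qquad\epsilon_{N,T}=N^{-1/2}+(N/T)^{1/2}.$$
If $N\to\infty$ and $N/T\to0$, the number of singular values above $(N\epsilon_{N,T})^{1/2}$ equals $\nu$ with probability tending to one. The eigenvalues of $\hat A$ converge in probability to those of $A_\circ$. No model of the noise is needed.

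## 7 Finite cross sections

The preceding results concern the limit $N\to\infty$. We now give bounds that hold for each $N$, whether or not $\nu$ is finite.

**Theorem 4.** *Let $\chi$ be an $N$-dimensional stationary process whose spectral density has rank at most $q$ almost everywhere. Let $0\le k\le N$ and $M>0$ satisfy $s_{k+1}(\mathcal H_{\chi\chi})\le M$.*

1. *The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Gamma_{\chi\chi}(0)$ satisfy*
$$\sum_{j>k}\lambda_j\le2.52\,qM.$$
*The constant cannot be replaced by a number smaller than $2$.*

2. *Suppose also that $\mu=\sum_{j\ge1}j\|\Gamma_{\chi\chi}(j)\|<\infty$. Then, on a possibly enlarged probability space, there are a state process $x$ of dimension at most $3k$ and a matrix $C$ such that*
$$\mathbb E\|\chi(t)-Cx(t)\|^2\le M\big[\,2.52\,q+2k+k\log(1+2\mu/M)\,\big].$$

For a $q$-dynamic factor sequence one may take $M=s_{k+1}(\mathcal H_{y_Ny_N})+\alpha$. Both left-hand sides are totals over all $N$ series.

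**Proof.** *Part 1.* Apply Lemma 3 to $\chi$. The first block row of $\mathcal L$ has rank at most $k$. Hence there is an orthogonal projection $\Pi$ in $\mathbb C^N$, of corank at most $k$, with $\Pi L(j)=0$ for all $j$.

The complex process $z=\Pi\chi$ has a Hankel matrix of norm at most $M$. Its total variance $\tau$ is at least $\sum_{j>k}\lambda_j$. We bound $\tau$ by approximating $z$ once from its past and once from its future. The log-determinant estimate below is a finite-matrix analogue of the causal filtering formula of Yovits and Jackson (1955).

Stack $z(1),\dots,z(m)$ into a vector $X$ with covariance $R$. Choose a lower triangular $G_-$ and an upper triangular $G_+$, both with positive diagonal, such that
$$G_\pm^*G_\pm=(I+R/M)^{-1}.$$
Then $\mathbb E\|G_\pm X\|^2=M\operatorname{tr}(I-G_\pm^*G_\pm)$. Using $1-s\le-\log s$ on the diagonal entries, we obtain
$$\mathbb E\|G_\pm X\|^2+M\|I-G_\pm\|_F^2=2M\operatorname{tr}(I-G_\pm)\le M\log\det(I+R/M).\tag{5}$$

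Let $u_\pm=(I-G_\pm)X$. An entry of $u_-$ in time block $t$ involves only $z(s)$ with $s\le t$. The corresponding entry of $u_+$ involves only $z(s)$ with $s\ge t$. Applying the Hankel bound entry by entry gives
$$2\operatorname{Re}\mathbb E\,u_-^*u_+\le M\big(\|I-G_-\|_F^2+\|I-G_+\|_F^2\big).\tag{6}$$
We also have the identity
$$\|X\|^2+\|X-u_--u_+\|^2=\|X-u_-\|^2+\|X-u_+\|^2+2\operatorname{Re}u_-^*u_+.$$
Together with (5) and (6), it yields $m\tau\le2M\log\det(I+R/M)$.

By the Szegő formula (Wiener and Masani, 1957), $m^{-1}\log\det(I+R/M)$ tends to $\int\log\det(I+\Phi_{zz}/M)$. The rank condition and concavity then give
$$\tau\le2M\int\log\det(I+\Phi_{zz}/M)\le2Mq\log\Big(1+\frac{\tau}{qM}\Big).$$
The inequality $s\le2\log(1+s)$ forces $s<2.52$, which proves the bound. Example 3 shows that the constant must be at least $2$.

*Part 2.* Take real parts in (2). This gives real Hankel matrices with $\operatorname{rank}\mathcal L\le2k$ and $\|\mathcal B\|\le M$. Testing the matrix $[B(i+j+1)]$ on geometric sequences gives, for $|\omega|<1$,
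$$\Big\|\sum_{j\ge1}j\omega^{j-1}B(j)\Big\|\le\frac{M}{1-|\omega|^2}.$$
Integrating along a radius, we obtain
$$\Big\|\sum_{j\ge1}\omega^jB(j)\Big\|\le\frac M2\log\frac{1+|\omega|}{1-|\omega|}.\tag{7}$$

Let the columns of $V$ be $k$ leading orthonormal eigenvectors of $\Gamma_{\chi\chi}(0)$. Put $\rho=\mu/(M+\mu)$ and, for $j\ge1$,
$$\Theta(j)=V^\top\big[\rho^jL(j)-\Gamma_{\chi\chi}(j)\big]V=-V^\top\big[(1-\rho^j)\Gamma_{\chi\chi}(j)+\rho^jB(j)\big]V.$$
By (7) and the inequality $1-\rho^j\le j(1-\rho)$,
$$2\Big\|\sum_{j\ge1}\Theta(j)e^{-ij\theta}\Big\|\le\lambda:=2M+M\log(1+2\mu/M).$$
Thus setting $\Theta(0)=\lambda I_k$ and $\Theta(-j)=\Theta(j)^\top$ defines a covariance sequence with a spectral density.

Let $\zeta$ have these covariances and be uncorrelated with $\chi$. The process $g=V^\top\chi+\zeta$ has covariances $\rho^jV^\top L(j)V$ for $j\ge1$. The block of lag zero changes the Hankel rank by at most $k$, so $\operatorname{rank}\mathcal H_{gg}\le3k$. Lemma 2 supplies a state for $g$, and
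$$\mathbb E\|\chi-Vg\|^2=\sum_{j>k}\lambda_j+k\lambda.$$
Part 1 completes the proof. ∎

## 8 Examples

In each example $y=\chi+\xi$, where the components of $\xi$ are unit white noises, uncorrelated with each other and with $\chi$.

**Example 1** (a leading and a lagging series). Let $f$ be a scalar autoregression with covariances $\rho^{|k|}$, where $0<\rho<1$. Set
$$\chi_1(t)=f(t+1),\qquad\chi_2(t)=f(t-1),\qquad\chi_i(t)=f(t)\quad(i\ge3).$$
Here $r=n_f=1$ and $n_+=n_-=2$. Thus $\nu=n=3$, and the divergent singular values have orders $N$, $\sqrt N$ and $\sqrt N$.

The predictor matrix does not reveal this order. Write $\chi_i(t)=f(t+\tau_i)$. For $k\ge1$ we have $\mathbb E\chi_i(k)\chi_l(0)=\rho^{k+\tau_i-\tau_l}$, except when $(i,l,k)=(2,1,1)$. Hence $\operatorname{div}\mathcal H'_{yy}=1$. The two extra states produce divergent singular values only when the present is included in both past and future.

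**Example 2** (every order between $\nu$ and $2\nu-r$ occurs). Fix $0\le h\le p$ and distinct numbers $\rho_1,\dots,\rho_p\in(0,1)$. With $z$ denoting the forward shift, put $\pi_j=(1-\rho_jz^{-1})(1-\rho_jz)$.

Let $s$ be the autoregression of order $h$ with spectral density $\prod_{j\le h}\pi_j^{-1}$. Define
$$g=\prod_{j>h}(1-\rho_jz^{-1})\,s,\qquad f=\prod_{j\le h}\pi_j\;g.$$
Take $\chi_1=g$ and $\chi_i=f$ for $i\ge2$. Up to normalization, $f$ is the only static factor, and
$$\Phi_{ff}=\prod_{j\le p}\pi_j,\qquad\Phi_{gf}=\prod_{j>h}\pi_j,\qquad\Phi_{gg}=\frac{\prod_{j>h}\pi_j}{\prod_{j\le h}\pi_j}.$$

All covariances involving $f$ vanish beyond lag $p$, while $\Gamma_{ff}(p)\ne0$. Hence $n_f=n_+=n_-=p+1$ and $\nu=p+1$.

The vector $(s(t+h),\dots,s(t-p))$ is a state, so $n\le p+1+h$. On the other hand, the characteristic polynomial of any state matrix annihilates the covariance sequences. It is divisible by $z^{p+1}$ because of $\Gamma_{ff}$. It vanishes at $\rho_1,\dots,\rho_h$ because these are poles of $\Phi_{gg}$. Thus $n=p+1+h$.

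Finally, interleave $r-1$ further uncorrelated panels, each consisting of one white factor plus noise. Each adds one to the number of static factors, to $\nu$ and to $n$. We obtain $\nu=p+r$ and $n=\nu+h$, for any $0\le h\le\nu-r$.

**Example 3** (a delay line). Let $\chi_i(t)=u(t-i)$, where $u$ is unit white noise. Then $y$ is a $1$-dynamic factor sequence with $r=0$, and every finite subpanel has a rational spectrum.

After permuting rows and columns, the nonzero part of $\mathcal H_{\chi_N\chi_N}$ is a direct sum of all-ones blocks of size $(N+1-j)\times j$, for $1\le j\le N$. Its nonzero singular values are $\sqrt{j(N+1-j)}$. Hence $\nu=\infty$, and there is no realization.

For fixed $m$, however, $\|\mathcal H_{N,m}\|\le m+1$ for all $N$. The horizon must therefore be allowed to grow in Theorem 1.

The total variance of $\chi_N$ is $N$, while its Hankel norm is at most $(N+1)/2$. Taking $k=0$ and $q=1$ proves the lower bound on the constant in Theorem 4.

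## 9 Conclusion

For processes with spectral densities, a finite-dimensional hidden state exists exactly when finitely many Hankel singular values diverge. State-space DGFA models thus have a characterization in terms of observed covariances, like the static and dynamic factor models.

The count determines the order within the sharp range $[\nu,2\nu-r]$. It gives the order exactly when the noise spectrum is bounded below and the pure filter is consistent. In that case, subspace identification from sufficiently accurate covariances recovers all the poles, including those carried only by weak factors.

## Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Consider the map $a\mapsto a^\top y(0)$ on finitely supported sequences. It is bounded on the kernel of the finite-rank term, which has finite codimension.

Let $\mathcal T$ be the closure of its graph in $\ell^2\oplus H(y)$. Then $\mathcal T$ is the sum of a finite-dimensional space and the graph of a bounded operator on a closed subspace of $\ell^2$. This has two consequences. First, $\{0\}\oplus\mathcal S=\mathcal T\cap(\{0\}\oplus H(y))$ is finite-dimensional. Second, the projection of $\mathcal T$ onto $\ell^2$ is closed; being dense, it is all of $\ell^2$.

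Therefore $\mathcal T\ominus(\{0\}\oplus\mathcal S)$ is the closed graph of an operator defined on all of $\ell^2$. This operator is bounded, and it maps each finitely supported $a$ to $a^\top e(0)$. Hence $\Gamma_{ee}(0)$ is bounded.

Choose finitely supported matrices $W_p$ with $\|W_p\|\to0$ and $W_p^\top y(0)\to f(0)$. Then $W_p^\top D\to I$, which forces $\lambda_{\min}(D_N^\top D_N)\to\infty$. Since $\Gamma(0)=DD^\top+\Gamma_{ee}(0)$, we get $r=\dim\mathcal S$. ∎

**Proof of Proposition 2.** The spectral bound implies $a_p\cdot\xi\to0$ whenever $\|a_p\|\to0$. Hence $\mathcal G\subset H(\chi^\circ)$, and $\xi\perp\mathcal G$.

Let $\Phi$ be the spectral density of $\chi^\circ_N$, and let $F$ be the $i$-th row of the filter $\Phi(I+\Phi)^{-1}$. Then
$$\int\|F\|^2+\mathbb E(\chi^\circ_i-F\chi^\circ_N)^2=\int[\Phi(I+\Phi)^{-1}]_{ii}\le\int\frac{\Phi_{ii}}{1+\lambda_q(\Phi)}.$$
The right-hand side tends to zero by dominated convergence.

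The Fejér means of $F$ converge to it boundedly almost everywhere, so $F$ may be replaced by a finitely supported filter. Thus $\chi^\circ_i(0)\in\mathcal G$, and $\chi^\circ=P_{\mathcal G}y$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Deleting the first block maps the finite-dimensional column space into itself. The powers of this map tend to zero entrywise on each column, so its eigenvalues lie in $|z|<1$. Its characteristic polynomial gives the recurrence. ∎

**Proof of Lemma 2.** The space $X=P_{H^-(u)}H^+(u)$ has dimension $n$ and contains the components of $u(0)$. Let $x(0)$ be an orthonormal basis of $X$. Then $u=Cx$ for some $C$.

Each component of $x(1)$ is the projection, onto the past at time one, of an element of $H^+(u)$. Its further projection onto $H^-(u)$ therefore lies in $X$. Hence $x(1)=Ax(0)+v(0)$ with $v(0)\perp H^-(u)$.

It follows that $v$ is white and that $\Gamma_{xx}(k)=A^k$. These covariances tend to zero, so $A$ is stable. ∎

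## References

Adamjan, V. M., Arov, D. Z., & Krein, M. G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik*, 15, 31–73.

Akaike, H. (1975). Markovian representation of stochastic processes by canonical variables. *SIAM Journal on Control*, 13, 162–173.

Anderson, B. D. O., & Deistler, M. (2008). Generalized linear dynamic factor models: a structure theory. *Proceedings of the IEEE Conference on Decision and Control*.

Chamberlain, G., & Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*, 51, 1281–1304.

Deistler, M., Anderson, B. D. O., Filler, A., Zinner, C., & Chen, W. (2010). Generalized linear dynamic factor models: an approach via singular autoregressions. *European Journal of Control*, 16, 211–224.

Doz, C., Giannone, D., & Reichlin, L. (2011). A two-step estimator for large approximate dynamic factor models based on Kalman filtering. *Journal of Econometrics*, 164, 188–205.

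Forni, M., & Lippi, M. (2001). The generalized dynamic factor model: representation theory. *Econometric Theory*, 17, 1113–1141.

Gersing, P. (2024). A distributed lag approach to the generalized dynamic factor model. arXiv:2410.20885.

Gersing, P., Barigozzi, M., Rust, C., & Deistler, M. (2023). The canonical decomposition of factor models: weak factors are everywhere. arXiv:2307.10067.

Hallin, M., & Lippi, M. (2013). Factor models in high-dimensional time series: a time-domain approach. *Stochastic Processes and their Applications*, 123, 2678–2695.

Ho, B. L., & Kalman, R. E. (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 545–548.

Kaashoek, M. A., & Woerdeman, H. J. (1988). Unique minimal rank extensions of triangular operators. *Journal of Mathematical Analysis and Applications*, 131, 501–516.

Kalman, R. E. (1963). Mathematical description of linear dynamical systems. *SIAM Journal on Control*, 1, 152–192.

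Kapetanios, G., & Marcellino, M. (2009). A parametric estimation method for dynamic factor models of large dimensions. *Journal of Time Series Analysis*, 30, 208–238.

Kung, S. Y. (1978). A new identification and model reduction algorithm via singular value decomposition. *Proceedings of the 12th Asilomar Conference on Circuits, Systems and Computers*, 705–714.

Lindquist, A., & Picci, G. (2015). *Linear Stochastic Systems*. Springer.

Lippi, M., Deistler, M., & Anderson, B. D. O. (2022). High-dimensional dynamic factor models: a selective survey and lines of future research. arXiv:2202.07745.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics*, 168, 244–258.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer.

Picci, G., Falconi, L., Ferrante, A., & Zorzi, M. (2022). Hidden factor estimation in Dynamic Generalized Factor Analysis models. arXiv:2211.12789.

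Wiener, N., & Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Mathematica*, 98, 111–150.

Yovits, M. C., & Jackson, J. L. (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, part 4, 193–199.
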